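\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\lam}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\tom}{\tilde\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\DeclareMathOperator{\Var}{Var}

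\title[A computational threshold on bipartite vertex expanders]{A computational threshold for the antiferromagnetic Ising model on bipartite, regular vertex expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether bipartite, regular vertex expanders contain hard instances of the antiferromagnetic Ising model far above the uniqueness threshold. Consider $d$-regular bipartite graphs with codegrees at most $\Delta_2$ and vertex expansion $1+\delta$, at bounded fugacity $\lam$ and with $\alpha=\lam(1-e^{-\beta})\ge C\log^3 d/d$. Put $\Lambda=\lam\alpha\delta d^2/\Delta_2$. If $\Lambda\ge C\log^2 d$, we give an FPTAS and a sampler, and we show that the Glauber dynamics mixes exponentially slowly. If $\Lambda\le c$, $\Delta_2\ge2$ and $\Delta_2/d^2\le\delta\le c$, we show that approximate counting is \#BIS-hard, and that the class contains arbitrarily large graphs with quadratic mixing time. In particular, the barrier at fugacity $d^{-1/2}$ for the hard-core model on graphs with small constant expansion is a computational one, up to a factor $O(\log d)$. The construction also disproves a container conjecture of Jenssen, Malekshahian and Park.
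\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and Background}

The antiferromagnetic Ising model is one of the basic $2$-spin systems, and on bipartite graphs it is a standard test case for approximate counting at low temperature. We use it in the form studied by Geisler, Kang, Sarantis and Wdowinski \cite{GKSW}. Let $G=(V,E)$ be a graph, let $\lam>0$ be the \emph{fugacity} and let $\beta\in(0,\infty]$ be the \emph{inverse temperature}. The weight of $S\subseteq V$, the \emph{partition function} and the \emph{Gibbs measure} are
\[
\tom(S)\coloneqq\lam^{|S|}e^{-\beta|E(S)|},\qquad Z_G\coloneqq\sum_{S\subseteq V}\tom(S),\qquad \mu_G(S)\coloneqq\frac{\tom(S)}{Z_G},
\]
where $E(S)$ is the set of edges inside $S$. For $\beta=\infty$ only independent sets have positive weight, and we obtain the \emph{hard-core model}. Throughout, we write
\[
p\coloneqq1-e^{-\beta},\qquad q\coloneqq\frac{\lam}{1+\lam},\qquad \alpha\coloneqq\lam p.
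\]
Kronenberg and Spinka \cite{KS} observed that $Z_G$ is the expected hard-core partition function of the random subgraph that keeps each edge with probability $p$.

\subsubsection{Approximation Algorithms}
For bounded $\lam$, uniqueness on the $d$-regular tree fails when $\alpha$ is of order $1/d$. In the non-uniqueness region, and apart from the zero-field case, approximating $Z_G$ on bipartite graphs of maximum degree $d$ is \#BIS-hard \cite{CGG}. That is, it is as hard as approximately counting the independent sets of an arbitrary bipartite graph. For the hard-core model this remains true on regular graphs \cite{Nar}.

Jenssen, Keevash and Perkins \cite{JKP} showed that vertex expansion removes the difficulty at large fugacity. On $d$-regular bipartite graphs with constant vertex expansion, Jenssen, Perkins and Potukuchi \cite{JPP} obtained an FPTAS for the hard-core model when $\lam\ge C\log d/d^{1/4}$. Jenssen, Malekshahian and Park \cite{JMP} extended this to $\lam\ge C\log^2d/\sqrt d$. The paper \cite{GKSW} treats the Ising model on the class $\cH(n,d,\Delta_2,\kappa)$ of graphs with bounded codegree and vertex expansion $1+\Omega(d^{-\kappa})$, where $0\le\kappa<2$. For bounded $\lam$ and
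\begin{equation}\label{eq:old}
\alpha\ge C\,d^{-\min\{1/2,\,1-\kappa/2\}}\log^{3/2}d,
\end{equation}
it proves that the Glauber dynamics mixes exponentially slowly, extending work of Galvin and Tetali \cite{GT}. It also gives an FPTAS under a further hypothesis on the expansion of small sets.

All these ranges stop polynomially short of $1/d$, and the gap has been attributed to the graph container method. It is conjectured in \cite[Conjecture 1.3]{JMP} that the container lemma holds down to $\lam=\operatorname{polylog}(d)/d$. Questions 5.1 and 5.2 of \cite{GKSW} ask for the same range for slow mixing and for the weight of balanced sets. Results under other hypotheses point in the same direction. Hadas and Peled \cite{HP} proved long-range order from edge expansion and a local expansion property, reaching $\lam\ge C\log d/d$ on the hypercube. Narang and Perkins \cite{NP} gave an FPRAS at every fugacity on strong spectral expanders, and Li and Yang \cite{LY} gave one for the Ising model on random regular bipartite graphs.

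We ask the opposite question. \emph{Do bipartite, regular vertex expanders contain hard instances far above the uniqueness threshold, and if so, where do they end?} We show that they do, and we locate the end up to logarithmic factors.

\subsection{Main results}

\begin{definition}
The class $\cG(d,\Delta_2,\delta)$ consists of the $d$-regular bipartite graphs, with sides $\cO,\cE$ and any number $n$ of vertices, such that
\begin{itemize}
\item[(1)] any two distinct vertices have at most $\Delta_2$ common neighbors, and
\item[(2)] $|N(X)|\ge(1+\delta)|X|$ for every subset $X$ of one side with $|X|\le 3n/8$.
\end{itemize}
\end{definition}

The class $\cH(n,d,\Delta_2,\kappa)$ corresponds to constant $\Delta_2$, $\delta=\Omega(d^{-\kappa})$ and $n=\Omega(d^6\log d)$. Taking $\Delta_2=d$ removes the codegree condition. Our results assume that $d\ge3$ and
\begin{equation}\label{eq:cond}
\lam\le\lam_0\qquad\text{and}\qquad\alpha\ge\frac{C_0\log^3d}{d},
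\end{equation}
where $C_0$ is large in terms of $\lam_0$. They are stated in terms of
\[
\Lambda\coloneqq\frac{\lam\alpha\,\delta d^2}{\Delta_2}.
\]
This quantity has a simple heuristic meaning. The smallest region that can sit in the wrong phase has about $d^2/\Delta_2$ vertices. Its vertex expansion can be supplied by a matching of about $\delta d^2/\Delta_2$ edges. Such an edge is felt only when both of its ends are occupied, so it costs about $\lam\alpha$. Thus $\Lambda$ is the cost of the region.

\begin{theorem}\label{thm:easy}
For every $\lam_0>0$ there are $C_0,c>0$ with the following property. Let $1\le\Delta_2\le d$ and $0<\delta\le1$. If \eqref{eq:cond} holds and $\Lambda\ge C_0\log^2d$, then
\begin{itemize}
\item[(a)] there are an FPTAS for $Z_G$ and a sampling algorithm for $\mu_G$ on $\cG(d,\Delta_2,\delta)$, which achieve error $\eps$ in time $(n/\eps)^{O(d^3)}$;
\item[(b)] the Glauber dynamics on every $G\in\cG(d,\Delta_2,\delta)$ satisfies $\tmix\ge\frac1{32}\exp(c\lam^2\alpha\delta n)$.
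\end{itemize}
\end{theorem}

Our second result shows that the condition on $\Lambda$ is needed, up to the factor $\log^2d$.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c_0>0$, and for every $\lam_0>0$ there is $C_0>0$, with the following property. Let $2\le\Delta_2\le d$ and $\Delta_2/d^2\le\delta\le c_0$. If \eqref{eq:cond} holds and $\Lambda\le c_0$, then
\begin{itemize}
\item[(a)] approximating $Z_G$ on $\cG(d,\Delta_2,\delta)$ is \#BIS-hard;
\item[(b)] $\cG(d,\Delta_2,\delta)$ contains arbitrarily large graphs on which the Glauber dynamics satisfies $\tmix\le C'n^2$, where $C'$ depends only on $d,\Delta_2,\delta,\lam,\beta$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:cases}
We record three special cases, all for bounded $\lam$ and large $d$.
\begin{itemize}
\item[(a)] Take the hard-core model with $\Delta_2=d$ and a fixed $\delta\le c_0$. There is an FPTAS for $\lam\ge C\log d/\sqrt d$, and the problem is \#BIS-hard for $C\log^3d/d\le\lam\le c/\sqrt d$. So the exponent $1/2$ in \cite{JMP} cannot be improved unless \#BIS has an FPRAS.
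\item[(b)] On $\cH(n,d,\Delta_2,\kappa)$, Theorem \ref{thm:easy} needs only \eqref{eq:cond} and $\lam\alpha\ge Cd^{\kappa-2}\log^2d$. This contains the range \eqref{eq:old}, and no hypothesis on small sets is used. For fixed $\beta$, $\Delta_2\ge2$ and $0<\kappa<2$, the two theorems place the threshold at $\lam=d^{-1+\kappa/2+o(1)}$.
\item[(c)] The answers to Questions 5.1 and 5.2 of \cite{GKSW} are positive for $\kappa=0$, by Theorem \ref{thm:easy} and Lemma \ref{lem:rest}. They are negative for every $0<\kappa<2$ and $\Delta_2\ge2$, by Theorem \ref{thm:hard}(b) and \eqref{eq:bottleneck}.
\end{itemize}
\end{remark}

The same construction settles the container conjecture. For $A\subseteq\cO$ let $[A]\coloneqq\{v\in\cO:N(v)\subseteq N(A)\}$, and let $\cA(a,g)$ be the family of $2$-linked sets $A\subseteq\cO$ with $|[A]|=a$ and $|N(A)|=g$. Lemma 1.2 of \cite{JMP} gives
\[
\sum_{A\in\cA(a,g)}\lam^{|A|}\le\frac n2(1+\lam)^g\exp\bigl(-(g-a)/d^{O(1)}\bigr)
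\]
for $\lam>C\log^2d/\sqrt d$. Its hypotheses hold, in particular, when the codegrees are at most $2$, $g\ge d^2$ and $g-a\ge g/(2d)$. Conjecture 1.3 of \cite{JMP} asserts such a bound, under the same hypotheses, down to $\lam=\operatorname{polylog}(d)/d$.

\begin{proposition}\label{prop:JMP}
There are absolute constants $C_0,c_0>0$ such that the following holds whenever $C_0\log^3d/d\le\lam\le c_0/\sqrt d$. There are $G\in\cG(d,2,1/d)$ and $a,g$ with $g\ge d^2$ and $g-a\ge g/(2d)$ such that $\sum_{A\in\cA(a,g)}\lam^{|A|}>n(1+\lam)^g$.
\end{proposition}

Theorem \ref{thm:easy} rests on a new container lemma. Its two stages descend from the methods of Sapozhenko \cite{Sap} (see \cite{Gal}) and of Kleitman and Winston \cite{KW}. Approximations are also iterated in \cite{JMP}, and the local phase is also read off a sparse random sample in \cite{HP}. We depart from these works in two ways. We replace the closure $[A]$ by an approximation of $A$ of minimum cost, and we charge the remaining conflicts using Janson's inequality.

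For Theorem \ref{thm:hard} we build an expander out of small, weakly coupled cells, and we attach the hard instance to it. The phase gadgets and the symmetry breaking follow the scheme of Sly \cite{Sly} and Cai et al.\ \cite{CGG}. Completing the degrees so that every missing edge contributes the same factor also appears in \cite{Nar}.

\subsection{Structure of the paper}
Section \ref{sec:prelim} collects notation and the results that we quote. Theorem \ref{thm:easy} is proved in Section \ref{sec:easy} and Theorem \ref{thm:hard} in Section \ref{sec:hard}. In each case we state the main lemmas, deduce the theorem, and then prove the lemmas. Section \ref{sec:discussion} lists open problems, and Appendix \ref{sec:JMP} proves Proposition \ref{prop:JMP}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and basic facts}
Unless we say otherwise, the constants $c,c_1,c_2$ and those implicit in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\lam_0$, and not on $C_0$. Since $\alpha\le\lam_0$, condition \eqref{eq:cond} forces $d$ to be large when $C_0$ is large. We write $x\pm\zeta$ for a number within $\zeta$ of $x$.

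Let $d_X(v)\coloneqq|N(v)\cap X|$, and let $e(X,Y)$ be the number of edges between $X$ and $Y$. A vertex set is \emph{$j$-linked} if it becomes connected when all pairs at distance at most $j$ are joined. In a graph of maximum degree $\Delta$, at most $(e\Delta)^{s-1}$ connected sets of size $s$ contain a given vertex. We write $\sigma_v$ for the indicator of $v\in S$, and $\tom(\cS)$ for the total weight of a family $\cS$.

Given the states of all other vertices, a vertex is occupied with probability at most $q$. Hence $j$ given vertices are all occupied with probability at most $q^j$, even after conditioning on other vertices. Next, put $\lam_*\coloneqq8(1+\lam_0)$ and $c_2\coloneqq1/(16\log\lam_*)$. Every $n$-vertex graph satisfies
\begin{equation}\label{eq:small}
\sum_{|S|\le2c_2qn}\tom(S)\le\lam_*^{2c_2qn}(1+\lam/\lam_*)^n\le e^{qn/4}\le(1+\lam)^{n/2}e^{-qn/4}.
\end{equation}

\begin{lemma}[Janson's inequality, {\cite[Theorem 2.18]{JLR}}]\label{lem:janson}
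Choose a random subset of a finite set by including its elements independently. Let $B_i$ be the event that it contains a given set $Q_i$. The probability that no $B_i$ occurs is at most $\exp(-\bar\mu^2/\bar\Delta)$, where $\bar\mu=\sum_i\mathbb P(B_i)$ and $\bar\Delta=\sum_{(i,j):Q_i\cap Q_j\ne\varnothing}\mathbb P(B_i\cap B_j)$.
\end{lemma}

We use two standard consequences of a spectral gap \cite{HLW}. In a $\Delta$-regular graph on $N$ vertices with second eigenvalue at most $\Delta/2$, at least $\frac\Delta2|X|(1-|X|/N)$ edges leave any set $X$. In a $\Delta$-regular bipartite graph with $m$ vertices on each side and second singular value at most $\Delta/2$, Tanner's bound gives
\begin{equation}\label{eq:tanner}
|N(X)|-|X|\ge\tfrac12|X|(1-|X|/m)
\end{equation}
for every subset $X$ of one side. Call a $\Delta$-regular graph \emph{good} if all its eigenvalues but the first have absolute value at most $2\sqrt\Delta+1$.

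\begin{lemma}[Paredes {\cite[Theorem 1.10]{Par}}]\label{lem:paredes}
Fix $\Delta\ge3$. There is a randomized algorithm which, given $N$, runs in time polynomial in $N$ and with probability $1-o(1)$ outputs a good $\Delta$-regular graph with $(1+o(1))N$ vertices and girth at least $\frac15\log_{\Delta-1}N$.
\end{lemma}

\subsection{Computational aspects}
The parameters $d,\Delta_2,\delta,\lam,\beta$ are fixed, and the input graph is promised to lie in the class. For the algorithms we take $\lam$ and $p$ to be rational. An \emph{FPTAS} computes $Z_G$ within a factor $e^{\pm\eps}$ in time polynomial in $n$ and $1/\eps$, and an \emph{FPRAS} is its randomized version. The error of a sampler is measured in total variation distance. Hardness refers to the randomized approximation-preserving reductions of \cite{DGGJ}.

\subsection{Markov chains and mixing times}
The \emph{Glauber dynamics} picks a uniformly random vertex and resamples its state from $\mu_G$, given all the other states. Its mixing time $\tmix$ is the number of steps needed to come within distance $1/4$ of $\mu_G$ from every initial state.

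Let $G$ be regular and bipartite, and let $\cS_{bal}\coloneqq\{S:|S\cap\cO|=|S\cap\cE|\}$. The family of sets with a majority in $\cO$ has weight at least $(1+\lam)^{n/2}-1$, and so does the corresponding family for $\cE$. One of them has measure at most $1/2$, and the dynamics can leave it only by entering $\cS_{bal}$. As in \cite{GT,GKSW}, the conductance bound \cite[Theorem 7.4]{LP} gives
\begin{equation}\label{eq:bottleneck}
\tmix\ge\frac{(1+\lam)^{n/2}-1}{4\,\tom(\cS_{bal})}.
\end{equation}

\subsection{Polymer models and the cluster expansion}
A \emph{polymer model} is a finite set of objects $A$ with sizes $|A|\ge1$ and real weights $\om(A)$, together with a symmetric, reflexive incompatibility relation $\nsim$. Its partition function $\Xi$ is the sum of $\prod_{A\in\Theta}\om(A)$ over all sets $\Theta$ of pairwise compatible polymers. A \emph{cluster} $\Gamma$ is a tuple of polymers with connected incompatibility graph. Its size $\|\Gamma\|$ is the sum of their sizes. Its weight $\om(\Gamma)$ is the product of their weights times the Ursell function of that graph. We write $\Gamma\nsim A$ if some member of $\Gamma$ is incompatible with $A$.

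\begin{lemma}[Koteck\'y and Preiss \cite{KP}]\label{lem:KP}
Let $0<\rho\le1$, and suppose that every polymer $A$ satisfies
\begin{equation}\label{eq:KP}
\sum_{A'\nsim A}|\om(A')|e^{2\rho|A'|}\le\rho|A|.
\end{equation}
Then $\log\Xi=\sum_\Gamma\om(\Gamma)$, and for every polymer $A$ and every $r\ge0$,
\begin{equation}\label{eq:tail}
\sum_{\Gamma\nsim A,\ \|\Gamma\|\ge r}|\om(\Gamma)|\le|A|e^{-\rho r}.
\end{equation}
\end{lemma}

Condition \eqref{eq:KP} passes to subfamilies of polymers. Together with \eqref{eq:tail}, this is all that the algorithms of Helmuth, Perkins and Regts \cite{HPR} require; see also \cite{JKP,JPP} and \cite[Section 4]{GKSW}.

\begin{lemma}\label{lem:alg}
Consider a polymer model whose polymers are $2$-linked subsets of one side of an $n$-vertex, $d$-regular bipartite graph, two of them being incompatible when their union is $2$-linked. Suppose that all singletons of that side are polymers, that the weights are nonnegative, that membership and weights are computable in polynomial time, and that \eqref{eq:KP} holds. Then in time $(n/\eps)^{O(\rho^{-1}\log d)}$ one can compute $\Xi$ within a factor $e^{\pm\eps}$, and sample $\Theta$ proportionally to its weight with error $\eps$.
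\end{lemma}

\section{Efficient sampling and slow mixing above the threshold}\label{sec:easy}

In this section we assume the hypotheses of Theorem \ref{thm:easy} and fix $G\in\cG(d,\Delta_2,\delta)$. We put
\[
\eta\coloneqq\lam\alpha\delta=\Lambda\Delta_2/d^2,\qquad\text{so that}\qquad C_0/d^2\le\eta\le\lam_0\lam.
\]

\subsection{The polymer model}
Let $\cD\in\{\cO,\cE\}$, and let $\overline\cD$ be the other side. For $A\subseteq\cD$ define
\[
\om(A)\coloneqq\lam^{|A|}\prod_{u\in\overline\cD}\phi(d_A(u)),\qquad\text{where}\qquad\phi(j)\coloneqq1-q+q(1-p)^j.
\]
The sets $S$ with $S\cap\cD=A$ have total weight $(1+\lam)^{n/2}\om(A)$, and $\om$ is multiplicative over $2$-linked components. These are the weights of \cite{KS,GKSW}, but we restrict polymers by their size instead of their closure. Let $\cP_\cD$ be the family of nonempty $2$-linked sets $A\subseteq\cD$ with $|A|\le qn/3$. Two polymers are incompatible if their union is $2$-linked, and $\Xi_\cD$ is the partition function.

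Let $\cT_\cD$ be the family of sets $S\subseteq V$ for which all $2$-linked components of $S\cap\cD$ are polymers. Then $\tom(\cT_\cD)=(1+\lam)^{n/2}\Xi_\cD$. Theorem \ref{thm:easy} follows from two lemmas.

\begin{lemma}\label{lem:polymer}
There is $c_1>0$ such that every $v\in\cD$ satisfies
\[
\sum_{A\in\cP_\cD,\ A\ni v}\om(A)e^{c_1\eta|A|}\le d^{-10}.
\]
\end{lemma}

\begin{lemma}\label{lem:rest}
There are $c>0$ and a family $\cS_{bad}\supseteq\cS_{bal}$ with $\tom(\cS_{bad})\le4(1+\lam)^{n/2}e^{-c\lam\eta n}$ such that every $S\notin\cS_{bad}$ lies in exactly one of $\cT_\cO$ and $\cT_\cE$.
\end{lemma}

For large $C_0$ we have $c_1\eta\ge d^{-2}$ and $c\lam\eta\ge d^{-3}$. We use this without further mention.

\begin{proof}[Proof of Theorem \ref{thm:easy}]
Part (b) follows from Lemma \ref{lem:rest} and \eqref{eq:bottleneck}.

For (a), if $\eps\le100e^{-n/d^3}$ we use brute force, which takes time $(n/\eps)^{O(d^3)}$. Suppose that $\eps$ is larger. A polymer incompatible with $A$ contains one of the at most $d^2|A|$ vertices of $\cD$ within distance $2$ of $A$. So Lemma \ref{lem:polymer} gives \eqref{eq:KP} with $\rho=1/(2d^2)$, and Lemma \ref{lem:alg} applies to both polymer models. Since $Z_G\ge(1+\lam)^{n/2}$, Lemma \ref{lem:rest} gives
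\[
\bigl|Z_G-(1+\lam)^{n/2}(\Xi_\cO+\Xi_\cE)\bigr|\le\tom(\cS_{bad})\le\eps Z_G/25,
\]
which yields the FPTAS.

To sample, choose $\cD$ proportionally to $\Xi_\cD$, sample $\Theta$, and let $A$ be the union of its polymers. Then add each $u\in\overline\cD$ independently with odds $\lam(1-p)^{d_A(u)}$. If these steps are exact, the output $S$ has probability proportional to $\tom(S)(\mathbf 1_{S\in\cT_\cO}+\mathbf 1_{S\in\cT_\cE})$. By Lemma \ref{lem:rest} this law is within $\eps/2$ of $\mu_G$. Lemma \ref{lem:alg} carries out the steps with total error $\eps/2$.
\end{proof}

\subsection{Approximations and their cost -- proof of Lemma \ref{lem:polymer}}
By symmetry we take $\cD=\cO$. Set
\[
\theta\coloneqq\Bigl\lceil\frac{10\log d}{p}\Bigr\rceil,\qquad\gamma\coloneqq\frac1{40(1+\lam_0)},\qquad J\coloneqq\lceil6\log d\rceil,\qquad\psi\coloneqq\frac{\gamma d}{J}.
\]
Condition \eqref{eq:cond} gives
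\begin{equation}\label{eq:theta}
\theta\le\frac{11\lam d}{C_0\log^2d}\le\frac\psi2.
\end{equation}
Since $(1-p)^\theta\le d^{-10}$ and the sequence $1-(1-p)^j$ is concave, we have
\begin{equation}\label{eq:phi}
\phi(j)\le\frac{1+\lam d^{-10}}{1+\lam}\quad\text{for }j\ge\theta,\qquad\phi(j)\le e^{-qj/(2\theta)}\quad\text{for }0\le j\le\theta.
\end{equation}

\begin{definition}
A \emph{$D$-approximation} of $A\subseteq\cO$ is a triple $(F,H,L)$, with $F\subseteq\cE$ and with $H,L$ disjoint subsets of $\cO$, such that
\begin{itemize}
\item[(A1)] $L\subseteq A\subseteq H\cup L$, and $d_A(u)\ge\theta$ for all $u\in F$;
\item[(A2)] the graph between $H$ and $\cE\setminus F$ has maximum degree at most $D$;
\item[(A3)] $d_{\cE\setminus F}(v)>\gamma d$ for all $v\in L$, and $d_L(u)<\theta$ for all $u\in\cE\setminus F$.
\end{itemize}
If $w$ edges leave $F\cup H$, then the \emph{cost} of the triple is
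\[
\Psi(F,H,L)\coloneqq\frac{\lam}{d}\,w+\eta\,|F\cup H|+\frac{\lam d}{\theta}\,|L|.
\]
\end{definition}

One should think of $F\cup H$ as the region in the wrong phase, and of $L$ as a list of scattered defects. Since $\eta\le\lam d/\theta$, every approximation of $A$ satisfies
\begin{equation}\label{eq:costA}
\Psi(F,H,L)\ge\eta|A|.
\end{equation}
The first of the next two lemmas finds an approximation whose description is much shorter than its cost. The second shows that the cost is paid in weight.

\begin{lemma}\label{lem:container}
One can assign to each $A\in\cP_\cO$ a $2\gamma d$-approximation $(F,H,L)$ and a \emph{certificate}, consisting of an integer $0\le j<J$ and eight vertex sets with union $W$, such that
\begin{itemize}
\item[(i)] the certificate determines $(F,H,L)$;
\item[(ii)] $W$ is $8$-linked, and every vertex of $A$ is within distance $3$ of $W$;
\item[(iii)] $|W|=O\bigl(\Psi(F,H,L)/(C_0\log d)\bigr)$.
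\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:weight}
There is $c_1>0$ such that, for every triple $(F,H,L)$, the polymers of which it is a $2\gamma d$-approximation have total weight at most $\exp(-2c_1\Psi(F,H,L))$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:polymer}]
By (ii), the polymers containing $v$ have at most $J\cdot2d^3\cdot(2ed^8)^s\cdot2^{8s}\le d^{13s}$ certificates with $|W|=s$, and $s\ge1$. Fix one of these certificates. By (i), \eqref{eq:costA} and Lemma \ref{lem:weight}, its polymers contribute at most $\exp(-c_1\Psi(F,H,L))$ to the sum. By (iii) this is at most $d^{-24s}$ when $C_0$ is large. Summing over $s$ proves the lemma.
\end{proof}

\subsection{Constructing the containers -- proof of Lemma \ref{lem:container}}
We begin with a coarse description of an arbitrary set. This is the only place where the codegree bound is used.

\begin{lemma}\label{lem:coarse}
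Let $X\subseteq V$, and suppose that $w$ edges leave $X$. There are sets $T_0,T_+,T_-,T_\times$ within distance $3$ of $X$, of total size $O((\Delta_2|X|+w)\log d/d^2)$, which determine a set $\hat X$ with
\[
\{v:d_X(v)\ge0.6d\}\subseteq\hat X\subseteq\{v:d_X(v)\ge0.4d\}.
\]
Every vertex of $\hat X$ is within distance $3$ of one of the four sets.
\end{lemma}

\begin{proof}
Let $P$ be the adjacency matrix divided by $d$, and put $f=\mathbf 1_X$ and $g=f-P^2f$. Then
\[
Pf=P^3f+Pg,\qquad |g|\le1,\qquad\|g\|_1\le2\|f-Pf\|_1=4w/d.
\]
Every entry of $P^3$ is at most $\frac1d(\frac1d+d\cdot\frac{\Delta_2}{d^2})\le2\Delta_2/d^2$. Let $M=10^4\log d$, $\rho_0=2M\Delta_2/d^2$ and $\rho_1=M/d$. Put each $x\in X$ into $T_0$ with probability $\rho_0$. Put each $x\in V$ with probability $\rho_1|g(x)|$ into $T_+$ or $T_-$, according to the sign of $g(x)$. All these choices are independent. Then
\[
\hat f\coloneqq\rho_0^{-1}P^3\mathbf 1_{T_0}+\rho_1^{-1}P(\mathbf 1_{T_+}-\mathbf 1_{T_-})
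\]
has mean $Pf=d_X/d$. Each value $\hat f(v)$ is a sum of independent terms bounded by $1/M$, whose expected absolute values add up to at most $2$. So its variance is at most $2/M$, and Bernstein's inequality gives $\mathbb P(|\hat f(v)-Pf(v)|\ge0.1)\le d^{-10}$. Both $\hat f$ and $Pf$ vanish outside the at most $2d^3|X|$ vertices within distance $3$ of $X$.

Let $T_\times$ consist of the vertices at which either $\hat f\ge1/2$ and $Pf<0.4$, or $\hat f<1/2$ and $Pf\ge0.6$. The expected total size of the four sets is at most $\rho_0|X|+4\rho_1w/d+2d^{-7}|X|$. Fix an outcome of at most this size, and let $\hat X$ be the symmetric difference of $\{\hat f\ge1/2\}$ and $T_\times$. The two inclusions hold by construction. A vertex of $\hat X\setminus T_\times$ has $\hat f>0$, so it is within distance $3$ of $T_0\cup T_+$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:container}]
\emph{Choosing a scale.} Let $F_0=\{u:d_A(u)\ge\theta\}$ and $L_0=\{v\in A:d_{\cE\setminus F_0}(v)>\gamma d\}$. Then $(F_0,A\setminus L_0,L_0)$ is a $\gamma d$-approximation of $A$, of cost $O(d|A|)$. For $0\le j\le J$, let $\Psi_j$ be the minimum cost of a $(\gamma d+j\psi)$-approximation of $A$. We have $\Psi_0\le d^2|A|$, and $\Psi_J\ge d^{-2}|A|$ by \eqref{eq:costA}. Since $2^J>d^4$, there is $j<J$ with
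\begin{equation}\label{eq:scale}
\Psi_j\le2\Psi_{j+1}.
\end{equation}
Put $D=\gamma d+j\psi$, and let $(F,H,L)$ be a $D$-approximation of cost $\Psi_j$. We use it to construct a $(D+\psi)$-approximation with a short certificate. The new triple is the one assigned to $A$.

Apply Lemma \ref{lem:coarse} to $X=F\cup H$. By (A2) and $D\le d/20$, we have $\hat X\cap\cE\subseteq F$ and $\hat X\cap\cO\supseteq H$. Each vertex of $F\setminus\hat X$ or of $(\hat X\cap\cO)\setminus H$ meets at least $0.4d$ of the $w$ edges leaving $X$. Therefore
\begin{equation}\label{eq:errors}
|F\setminus\hat X|\le3w/d\qquad\text{and}\qquad|(\hat X\cap\cO)\setminus H|\le3w/d.
\end{equation}
Initialize $T=L$, $H'=(\hat X\cap\cO)\cup L$ and $F'=(\hat X\cap\cE)\cup\{u:d_T(u)\ge\theta\}$. The following steps use a fixed order on $V$. They preserve the properties $T\subseteq A\subseteq H'$ and $F'\subseteq F_0$.

\emph{Step 1.} Go through the vertices $v\in H'\setminus L$, and act only if $v$ has more than $D+\psi$ neighbors outside the current $F'$. If $v\notin A$, delete $v$ from $H'$. If $v\in A$, add $v$ to $T$, and then add to $F'$ every $u$ with $d_T(u)\ge\theta$.

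A vertex added to $T$ lies in $H$. So at that moment it has more than $\psi$ neighbors in $F\setminus F'$. Each vertex of $F\setminus\hat X$ occurs as such a neighbor at most $\theta$ times. By \eqref{eq:errors}, $|T\setminus L|\le3\theta w/(d\psi)$.

\emph{Step 2.} Let $U=T'=\varnothing$. Go through the vertices $u\in\cE\setminus F'$, and act only if $u$ has more than $D+\psi$ neighbors in the current $H'$. If $d_A(u)\ge\theta$, add $u$ to $F'$. Otherwise add $u$ to $U$, add $N(u)\cap A$ to $T'$, and delete $N(u)\setminus A$ from $H'$.

A vertex added to $U$ lies outside $F$, so it has fewer than $D+\theta$ neighbors in $H\cup L$. Hence it causes at least $\psi-\theta\ge\psi/2$ vertices of $H'\setminus(H\cup L)$ to be deleted. By \eqref{eq:errors}, $|U|\le6w/(d\psi)$, and also $|T'|\le\theta|U|$.

\emph{The output.} Let $L'$ be the set of vertices of $H'$ with more than $D+\psi$ neighbors outside $F'$. By Step 1 we have $L'\subseteq T$, so every $u\notin F'$ has $d_{L'}(u)<\theta$. By Step 2, every $u\notin F'$ has $d_{H'}(u)\le D+\psi$. Thus $(F',H'\setminus L',L')$ is a $(D+\psi)$-approximation of $A$, where $D+\psi\le2\gamma d$. By \eqref{eq:scale}, its cost is at least $\Psi_j/2$.

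The certificate consists of $j$ and the sets $T_0,T_+,T_-,T_\times,L,T,U,T'$. Every question about $A$ asked in Steps 1 and 2 is answered by $T$, $U$ and $T'$. This proves (i).

We have $F\subseteq N(A)$ and $H\subseteq N(F)$, so all eight sets lie within distance $5$ of $A$. Every vertex of $A$ lies in $L$ or in $\hat X$, so it is within distance $3$ of $W$. Since $A$ is $2$-linked, $W$ is $8$-linked. This proves (ii).

Finally, $|X|\le\Psi_j/\eta$, $w\le d\Psi_j/\lam$ and $|L|\le\theta\Psi_j/(\lam d)$. Using \eqref{eq:cond}, \eqref{eq:theta} and $\Lambda\ge C_0\log^2d$, we obtain
\[
|W|=O\Bigl(\frac{\log d}{\Lambda}+\frac{\log d}{\lam d}+\frac{\theta}{\lam d}+\frac{\theta}{\lam\psi}\Bigr)\Psi_j=O\Bigl(\frac{\Psi_j}{C_0\log d}\Bigr).
\]
The output has cost at least $\Psi_j/2$, so (iii) follows.
\end{proof}

\subsection{The weight of a container -- proof of Lemma \ref{lem:weight}}
Write $\Psi=\Psi(F,H,L)$. Each polymer in question has the form $A=L\cup A'$ with $A'\subseteq H$. For $u\notin F$ we use $\phi(d_A(u))\le\phi(d_L(u))^{1/2}\phi(d_{A'}(u))^{1/2}$. By \eqref{eq:phi}, (A1) and (A3),
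\[
\om(A)\le\lam^{|L|}e^{\lam d^{-10}|F|}\cdot e^{-q\gamma d|L|/(4\theta)}\cdot\frac{\lam^{|A'|}}{(1+\lam)^{|F|}}\prod_{u\in\cE\setminus F}\phi(d_{A'}(u))^{1/2}.
\]
The factor $\lam^{|L|}e^{\lam d^{-10}|F|}$ is at most $e^{O(\Psi/C_0)}$. Now let $A'$ be a $q$-random subset of $H$, and put
\[
\pi_1\coloneqq\mathbb P(|A'|\le qn/3),\qquad\pi_2\coloneqq\E\prod_{u\in\cE\setminus F}\phi(d_{A'}(u)).
\]
By the Cauchy--Schwarz inequality, the total weight is at most
\begin{equation}\label{eq:total}
e^{O(\Psi/C_0)}\,e^{-q\gamma d|L|/(4\theta)}\,(1+\lam)^{|H|-|F|}\sqrt{\pi_1\pi_2}.
\end{equation}

Let $G'$ be the graph between $H$ and $\cE\setminus F$. Let $e_1$ be its number of edges and $\tau$ its matching number, and put $e_2=e(F,\cO\setminus H)$. Then $w=e_1+e_2$ and $|H|-|F|=(e_1-e_2)/d$.

Keep each vertex of $G'$ with probability $q$ and each edge with probability $p$. Then $\pi_2$ is the probability that no edge is kept together with both of its ends. A maximum matching shows that $\pi_2\le e^{-pq^2\tau}$. In Lemma \ref{lem:janson} we have $\bar\mu=pq^2e_1$, and (A2) gives $\bar\Delta\le(1+4\gamma dpq)\bar\mu\le5\gamma dpq\,\bar\mu$. Hence also $\pi_2\le e^{-qe_1/(5\gamma d)}\le e^{-8\lam e_1/d}$. Taking the geometric mean of the two bounds and using $q\le\log(1+\lam)\le\lam$, we get
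\begin{equation}\label{eq:gain}
(1+\lam)^{|H|-|F|}\sqrt{\pi_2}\le\exp\Bigl(-\frac{qw}{d}-\frac{pq^2\tau}{4}\Bigr).
\end{equation}

It remains to account for the term $\eta|F\cup H|$ of the cost, which is at most $2\eta|H|+\lam_0\lam w/d$. If $|H|>3n/8$, then Chernoff's bound gives $\pi_1\le e^{-q|H|/162}=e^{-\Omega(\eta|H|)}$. Suppose instead that $|H|\le3n/8$. By K\H onig's theorem, $G'$ has a vertex cover $Q$ of size $\tau$. Then $N(H\setminus Q)\subseteq F\cup(Q\cap\cE)$, so expansion gives $(1+\delta)|H\setminus Q|\le|F|+|Q\cap\cE|$. Hence $\delta|H|\le w/d+2\tau$, and
\[
\eta|H|=O(qw/d+pq^2\tau).
\]
In both cases, \eqref{eq:gain} shows that \eqref{eq:total} is at most $\exp(O(\Psi/C_0)-\Omega(\Psi))$. This proves the lemma. \qed

\subsection{The remaining sets -- proof of Lemma \ref{lem:rest}}
Let $\cS_{bad}$ be the union of the following families:
\begin{itemize}
\item $\cS_1$, the sets with $S\in\cT_\cD$ and $|S\cap\cD|>c_2qn$ for some side $\cD$;
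\item $\cS_2$, the sets with $|S|\le2c_2qn$;
\item $\cS_3$, the sets with $|S|>2qn/3$.
\end{itemize}
A set $S\notin\cS_3$ lies in some $\cT_\cD$. If it is also outside $\cS_1\cup\cS_2$, then $|S\cap\cD|\le c_2qn<|S\cap\overline\cD|$. So $S$ is not balanced, and $S\notin\cT_{\overline\cD}$.

The weight of $\cS_2$ is bounded in \eqref{eq:small}. Lemma \ref{lem:polymer} gives $\prod_{A\in\cP_\cD}(1+\om(A)e^{c_1\eta|A|})\le\exp(nd^{-10})$, and therefore
\[
\tom(\cS_1)\le2(1+\lam)^{n/2}\exp(-c_1c_2\eta qn+nd^{-10})\le2(1+\lam)^{n/2}e^{-c\lam\eta n}.
\]
For $\cS_3$, let $Z'$ be the partition function at fugacity $\lam'=4\lam/3$. Each vertex of $\cO$ lies in exactly $d$ neighborhoods, so the generalized H\"older inequality \cite{Fin} gives
\[
Z'=\sum_{A\subseteq\cO}\lam'^{|A|}\prod_{u\in\cE}\bigl(1+\lam'(1-p)^{d_A(u)}\bigr)\le\Bigl(\sum_{j=0}^d\binom dj\lam'^j\bigl(1+\lam'(1-p)^j\bigr)^d\Bigr)^{n/(2d)}.
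\]
Splitting the inner sum at $j=\theta$ bounds it by $(1+\lam')^d\bigl(2+\sum_{j<\theta}(d\lam')^j\bigr)\le(1+\lam')^dd^{2\theta}$. Since $1+\lam'\le(1+\lam)e^{q/3}$, inequality \eqref{eq:theta} yields
\[
\tom(\cS_3)\le(3/4)^{2qn/3}Z'\le(1+\lam)^{n/2}\exp\Bigl(-\frac{qn}{40}+\frac{\theta n\log d}{d}\Bigr)\le(1+\lam)^{n/2}e^{-qn/50}.
\]
As $\lam\eta=O(q)$, adding the three bounds proves the lemma. \qed

\section{Hardness and fast mixing below the threshold}\label{sec:hard}

In this section we assume the hypotheses of Theorem \ref{thm:hard}, with $c_0=10^{-9}$.

\subsection{An expander made of weakly coupled cells}\label{sec:construction}
The building block is as small as the codegree bound allows, up to a constant factor.

\begin{lemma}\label{lem:cell}
There is a vertex-transitive $d$-regular bipartite graph $K$ with codegrees at most $\Delta_2$ and with $m$ vertices on each side, where $2d^2/\Delta_2\le m\le16d^2/\Delta_2$. It has a perfect matching such that
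\begin{itemize}
\item[(i)] the map $\iota$ exchanging the two ends of each matching edge is an automorphism of $K$;
\item[(ii)] deleting the matching leaves a graph $K^-$ with second singular value at most $(d-1)/50$.
\end{itemize}
\end{lemma}

Put $k\coloneqq\lceil3000\,\delta m\rceil$. Our hypotheses give
\begin{equation}\label{eq:weak}
6000\le k\le m,\qquad kpq^2\le10^{-4},\qquad pq\le10^{-2}.
\end{equation}
Fix $k$ edges $u_1v_1,\dots,u_kv_k$ of the matching, with $u_j\in\cO$ and $v_j\in\cE$. Let $K^\circ$ be $K$ with these $k$ edges deleted.

Let $B$ be a good $2k$-regular graph on $N$ vertices. By Petersen's $2$-factor theorem, its edges can be oriented and split into $k$ permutations $\pi_1,\dots,\pi_k$ of $V(B)$. For each $i\in V(B)$ take a copy $K_i$ of $K^\circ$, which we call a \emph{cell}. Join the vertex $u_j$ of $K_i$ to the vertex $v_j$ of $K_{\pi_j(i)}$. We call this edge a \emph{link of type $j$}, with \emph{tail} $u_j$ and \emph{head} $v_j$. The links form a matching, and we identify them with the edges of $B$. The resulting graph $G_0$ is a covering graph of $K$. So it is bipartite and $d$-regular, with codegrees at most $\Delta_2$.

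Next we insert another graph into $G_0$. Let $I$ be a bipartite graph, possibly empty, with sides of equal size, no $4$-cycles and maximum degree at most $d-2$. Let $T$ be a set of $d|V(I)|/2-|E(I)|$ links of type $1$, at pairwise distance more than $3$ in $B$. Delete these links from $G_0$. Join each vertex $v$ of $I$ to $d-\deg_I(v)$ of their ends on the side opposite to $v$, using each end exactly once. This gives a $d$-regular bipartite graph $G(I)$.

\begin{lemma}\label{lem:expansion}
The graph $G(I)$ belongs to $\cG(d,\Delta_2,\delta)$. In particular, so does $G_0$.
\end{lemma}

The next lemma says that $G_0-T$ acts on $I$ almost like independent random spins.

\begin{lemma}\label{lem:background}
Let $r\ge3$. Suppose that the girth of $B$ and the pairwise distances in $T$ exceed $5r$. Then there is $y\in[c_2q/4,q]$ such that, for all numbers $z_b\in[0,1]$ indexed by the ends $b$ of the links in $T$,
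\[
\E_{\mu_{G_0-T}}\prod_bz_b^{\sigma_b}=\exp(\pm8|T|e^{-r})\prod_b(1-y+yz_b).
\]
\end{lemma}

We build $I$ from gadgets with two symmetric phases. These are supplied by Section \ref{sec:easy}.

\begin{lemma}\label{lem:gadget}
Let $r$ be large in terms of $d$ and $\lam_0$, and let $0.9\lam\le\lam_1\le\lam$. Let $R$ be the bipartite double cover of a good $(d-3)$-regular graph of girth more than $5r$. There are $Z_*>0$, $x_0\in[0,d^{-9}]$ and $x_1\in[0.8q,q]$ with the following property. If the vertices of $U\subseteq V(R)$ have pairwise distances more than $5r$, and $z\in[0,2]^U$, then
\[
\sum_{S\subseteq V(R)}\lam_1^{|S|}e^{-\beta|E(S)|}\prod_{b\in U}z_b^{\sigma_b}
=e^{\pm\zeta}Z_*\sum_{\cD\in\{\cO,\cE\}}\ \prod_{b\in U\cap\cD}(1-x_0+x_0z_b)\prod_{b\in U\setminus\cD}(1-x_1+x_1z_b),
\]
where $\zeta=5(|U|+1)e^{-r/(4d^2)}$.
\end{lemma}

In the term indexed by $\cD$, we call $\overline\cD$ the \emph{majority side}. Assuming these four lemmas, we prove the theorem.

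\begin{proof}[Proof of Theorem \ref{thm:hard}(b)]
By Lemmas \ref{lem:paredes} and \ref{lem:expansion}, it suffices to bound the mixing time on $G_0$. We apply path coupling to the block dynamics that resamples a uniformly random cell. We use the Hamming distance in which ends of links have weight $1$ and all other vertices have weight $1/(2m)$. This is a path metric also when $\beta=\infty$, since one can pass from $S$ to $S'$ through $S\cap S'$.

Consider states $S$ and $S\cup\{v\}$. Updating the cell of $v$ removes the disagreement. All other updates can be coupled identically, unless $v$ is linked to a vertex $u$ of the updated cell. In that case, let $\nu$ and $\nu'$ be the laws of the new configuration of the cell, without and with $v$. Since $\nu'$ is proportional to $(1-p\sigma_u)\nu$, we have
\[
\nu=(1-a)\nu'+a\,\nu(\,\cdot\mid\sigma_u=1),\qquad\text{where}\qquad a=p\,\nu(\sigma_u=1)\le pq.
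\]
So the two updates can be made to agree with probability $1-a$, and otherwise we sample them independently. Under both $\nu'$ and $\nu(\,\cdot\mid\sigma_u=1)$, each vertex other than $u$ is occupied with probability at most $q$. By \eqref{eq:weak}, the expected distance created is at most $pq(2+4kq)\le1/2$.

Thus the block dynamics contracts by the factor $1-1/(2N)$, and its spectral gap is at least $1/(2N)$ \cite[Theorems 13.1 and 14.6]{LP}. Equivalently, $\Var f\le2\sum_i\E\Var_{K_i}f$ for all $f$, where $\Var_{K_i}$ is the variance conditional on the states outside $K_i$. Inside a cell, the Glauber dynamics is irreducible under each of finitely many boundary conditions. Hence $\E\Var_{K_i}f\le C''\sum_{v\in K_i}\E\Var_vf$, with $C''$ independent of $n$.

The Glauber dynamics on $G_0$ therefore has spectral gap at least $1/(2C''n)$. Its eigenvalues are nonnegative, and the logarithm of the smallest stationary probability is at most linear in $n$ in absolute value. It follows that $\tmix\le C'n^2$.
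\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}(a)]
Let $Y$ be a bipartite multigraph with sides $Y_\cO,Y_\cE$ and at least one edge. Let $i(Y)$ be its number of independent sets, and let $0<\eps<1$. In this proof, ``polynomial'' refers to the size of $Y$ and to $1/\eps$. Choose polynomially bounded integers $\ell$ and then $\ell'$ such that
\begin{equation}\label{eq:ell}
2^{|V(Y)|}\Bigl(1-\frac{pq^2}4\Bigr)^{\ell}\le\frac\eps{100},\qquad
2^{|V(Y)|+2}(2+2\lam_0)^{3\ell|E(Y)|}\Bigl(1+\frac{c_2pq^2}{32}\Bigr)^{-\ell'}\le\frac\eps{100}.
\end{equation}

\emph{The graph $I$.} Take a copy $R_a$ of $R$ for each $a\in V(Y)$, and two more copies $R_\cO$ and $R_\cE$, which we call the \emph{anchors}. For every edge $ab$ of $Y$, with $a\in Y_\cO$ and $b\in Y_\cE$, add
\begin{itemize}
\item $\ell$ edges from the side $\cO$ of $R_a$ to the side $\cE$ of $R_b$,
\item $\ell$ edges from the side $\cE$ of $R_a$ to the side $\cO$ of $R_\cE$, and
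\item $\ell$ edges from the side $\cO$ of $R_b$ to the side $\cE$ of $R_\cO$.
\end{itemize}
For each $\cD$, also attach $\ell'$ pendant vertices to the side $\cD$ of $R_\cD$. Within each copy, the ends of the new edges are chosen at pairwise distance more than $5r$. The resulting graph $I$ has equal sides, no $4$-cycles and maximum degree $d-2$.

A logarithmic value of $r$ makes the errors in Lemma \ref{lem:gadget}, summed over all copies, at most $\eps/100$. By Lemma \ref{lem:paredes}, we can then construct $R$ of polynomial size and choose the ends greedily. In the same way we construct $B$ and $T$ so that the error in Lemma \ref{lem:background} is at most $\eps/100$. By Lemma \ref{lem:expansion}, $G(I)\in\cG(d,\Delta_2,\delta)$.

\emph{Summing over the cells.} Put $\xi\coloneqq1-py\in[0.99,1]$. Fix the configuration on $I$. Apply Lemma \ref{lem:background} with $z_b=1-p$ if the neighbor of $b$ in $I$ is occupied, and with $z_b=1$ otherwise. This gives
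\[
Z_{G(I)}=e^{\pm\eps/100}Z_{G_0-T}\sum_{S\subseteq V(I)}e^{-\beta|E(S)|}\prod_{v\in S}\lam\xi^{d-\deg_I(v)}.
\]
In the last sum, the copies of $R$ have fugacity $\lam_1=\lam\xi^3$. An edge $uv$ between two copies contributes the further factor $\xi^{-\sigma_u-\sigma_v}(1-p\sigma_u\sigma_v)$.

A pendant vertex has fugacity $\lam_2=\lam\xi^{d-1}$. We have $\lam_2\le y/2$, by \eqref{eq:cond} and $y\ge c_2q/4$. Summing over the state of a pendant vertex attached to $u$ gives the factor $(1+\lam_2)z_*^{\sigma_u}$, where
\[
z_*=\frac1\xi\Bigl(1-\frac{p\lam_2}{1+\lam_2}\Bigr)\in\Bigl[1+\frac{py}2,\,2\Bigr].
\]

\emph{Summing over the gadgets.} When the spins in all other copies are fixed, these factors depend on a given copy through a product $\prod_bz_b^{\sigma_b}$ with $z_b\in[0,2]$. So we may apply Lemma \ref{lem:gadget} to one copy at a time. This replaces each copy by a choice of majority side, followed by independent spins with mean $x_1$ on that side and $x_0$ on the other. For $a\in Y_\cD$, let $s_a=1$ if $\cD$ is the majority side of $R_a$, and let $s_a=0$ otherwise. Call the anchor $R_\cD$ \emph{correct} if $\cD$ is its majority side.

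An edge between two copies whose ends have means $x_s$ and $x_t$ contributes
\[
M_{st}=m_sm_t(1-p\tilde x_s\tilde x_t),\qquad\text{where}\qquad m_s=1-x_s+\frac{x_s}\xi,\quad\tilde x_s=\frac{x_s}{\xi m_s}.
\]
We have $1/(1+\lam_0)\le M_{st}\le2$. Since $\tilde x_1-\tilde x_0\ge x_1-2x_0\ge q/2$, we also have
\[
\varrho\coloneqq\frac{M_{00}M_{11}}{M_{01}^2}=1-\frac{p(\tilde x_1-\tilde x_0)^2}{(1-p\tilde x_0\tilde x_1)^2}\le1-\frac{pq^2}4.
\]
Suppose that both anchors are correct. Then an edge $ab$ of $Y$ contributes
\[
(M_{s_as_b}M_{1-s_a,0}M_{1-s_b,0})^\ell=(M_{00}M_{01}^2)^\ell\varrho^{\ell s_as_b}.
\]
So all choices of $(s_a)$ that are independent sets of $Y$ have the same weight, and every other choice is smaller by at least the factor $\varrho^\ell$. If an anchor is not correct, then each of its pendant vertices loses the factor
\[
\frac{1+x_1(z_*-1)}{1+x_0(z_*-1)}\ge1+\frac{pqy}8\ge1+\frac{c_2pq^2}{32},
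\]
while the edges between copies gain at most $(2+2\lam_0)^{3\ell|E(Y)|}$ in total. By \eqref{eq:ell}, we conclude that
\[
Z_{G(I)}=e^{\pm\eps/10}\,\Upsilon\cdot i(Y),
\]
where
\[
\Upsilon=Z_{G_0-T}\,Z_*^{|V(Y)|+2}\bigl((1+\lam_2)(1-x_1+x_1z_*)\bigr)^{2\ell'}(M_{00}M_{01}^2)^{\ell|E(Y)|}.
\]

\emph{Removing the normalization.} Let $Y'$ have the same vertices as $Y$, and $|E(Y)|$ parallel edges between a single pair. Then $i(Y')=3\cdot2^{|V(Y)|-2}$. Taking $R$ large enough for both graphs, we construct $G(I')$ from $Y'$ with the same $\ell,\ell',R,G_0$ and $T$. It has the same value of $\Upsilon$, so
\[
i(Y)=e^{\pm\eps/5}\cdot3\cdot2^{|V(Y)|-2}\cdot Z_{G(I)}/Z_{G(I')}.
\]
Two oracle calls on graphs in $\cG(d,\Delta_2,\delta)$ therefore approximate $i(Y)$.
\end{proof}

\subsection{The cells -- proof of Lemma \ref{lem:cell}}
Choose powers of two $Q\in[d,2d)$ and $t\in(\Delta_2/4,\Delta_2/2]$. Let $\mathbb S$ be an additive subgroup of $\mathbb F_Q$ of order $t$, and put $\mathbb A=\mathbb F_Q\times(\mathbb F_Q/\mathbb S)$. Its order $m=Q^2/t$ lies in the required range.

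Consider the $Q$ points $(x,x^3+\mathbb S)$ of $\mathbb A$. For $a\ne0$, the polynomial $x^3+(x+a)^3$ has degree two. Hence every nonzero element of $\mathbb A$ is an ordered sum of two of these points in at most $2t\le\Delta_2$ ways. By Weil's bound for polynomials of degree $1$ or $3$, every nontrivial character of $\mathbb A$ has sum at most $2\sqrt Q$ in absolute value over these points. Hoeffding's inequality and a union bound, applied to a random $d$-subset, give a set $\Sigma$ of $d$ of the points over which all these sums are at most $d/100$ in absolute value. Both properties are invariant under translation, so we may assume that $0\in\Sigma$.

Let both sides of $K$ be copies of $\mathbb A$, and join $x$ to $x'$ when $x+x'\in\Sigma$. The codegree bound follows from the count of representations. The element $0$ gives a perfect matching satisfying (i), and $\iota$ together with the translations acts transitively. The singular values of $K^-$ are the absolute values of the character sums over $\Sigma\setminus\{0\}$, which gives (ii). \qed

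\subsection{Vertex expansion -- proof of Lemma \ref{lem:expansion}}
We first check the codegrees. A vertex in a cell has at most one neighbor in $I$, and ends of distinct links of $T$ have no common neighbor in $G_0$. So two vertices of $I$ have codegree at most $1$. A vertex of $I$ and a vertex in a cell have codegree at most $2$. Two vertices in cells either have codegree $1$, or have all their common neighbors in $G_0$.

Now let $X\subseteq\cO$ with $|X|\le3n/8$. The case $X\subseteq\cE$ is the same, with heads and tails exchanged. Put $X_I=X\cap V(I)$ and $X_i=X\cap K_i$. Let $Y_i$ be the neighborhood of $X_i$ in the copy of $K^-$ inside $K_i$, and put $a_i=|Y_i|-|X_i|$. Let $a_*$ be the number of vertices of $N(X)$ that lie in cells but in no $Y_i$. With $s\coloneqq a_*+\sum_ia_i$, we have
\begin{equation}\label{eq:excess}
|N(X)|-|X|\ge s-|X_I|.
\end{equation}
Let $\cF\coloneqq\{i:|X_i|\ge7m/8\}$. By \eqref{eq:tanner},
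\[
m-|X_i|\le3a_i\quad\text{for }i\in\cF,\qquad|X_i|\le16a_i\ \text{ and }\ |Y_i|\le17a_i\quad\text{for }i\notin\cF.
\]

Since $|V(I)|\le|T|\le N$, we have $n\le(2m+1)N$, and hence $|\cF|\le0.9N$. So at least $k|\cF|/10$ edges of $B$ leave $\cF$. Exactly half of them have their tail in $\cF$, and at most $|\cF|$ of those belong to $T$. This leaves at least $k|\cF|/40$ links. For each of them, either the tail is outside $X$, or the head lies in some $Y_i$ with $i\notin\cF$, or the head is counted by $a_*$. Therefore
\[
k|\cF|\le680s,\qquad\text{and in particular}\qquad|\cF|\le s/2.
\]

The set $X_I$ has at least $2|X_I|$ neighbors in the cells, no two of them in the same cell. Consider such a neighbor in $K_i$. Either $i\in\cF$, or $a_i\ge1$, or $X_i$ is empty and the neighbor is counted by $a_*$. Hence $2|X_I|\le|\cF|+s\le3s/2$, and \eqref{eq:excess} gives $|N(X)|-|X|\ge s/4$. On the other hand,
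\[
|X|\le m|\cF|+16s+|X_I|\le\frac{697m}{k}\,s\le\frac{s}{4\delta}.
\]
This proves the lemma. \qed

\subsection{Nearly independent spins -- proofs of Lemmas \ref{lem:background} and \ref{lem:gadget}}

\begin{proof}[Proof of Lemma \ref{lem:background}]
We may assume that $T$ is nonempty. Give each end $b$ the fugacity $\lam z_b$. Let $Z(z)$ and $Z_i(z)$ be the resulting partition functions of $G_0-T$ and of $K_i$. The expectation in the lemma is $Z(z)/Z(\mathbf 1)$.

Expanding the product of $1-p\sigma_u\sigma_v$ over the links gives $Z(z)=\Xi(z)\prod_iZ_i(z)$ for the following polymer model. A polymer is a nonempty connected set $A$ of edges of $B-T$. Two polymers are incompatible if they touch a common cell. The weight of $A$ is $\E\prod_{uv\in A}(-p\sigma_u\sigma_v)$, where the cells are sampled independently.

Since the links form a matching, this weight has absolute value at most $(pq^2)^{|A|}$. At most $(4ek)^j$ polymers of size $j$ touch a given cell, and $A$ touches at most $2|A|$ cells. So \eqref{eq:weak} gives \eqref{eq:KP} with $\rho=1$, for every $z$.

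Only clusters that touch the cell of an end $b$ with $z_b\ne1$ contribute to $\log\Xi(z)-\log\Xi(\mathbf 1)$. By \eqref{eq:tail}, those of size at least $r$ contribute at most $2e^{-r}$ for each such $b$. The smaller ones lie in the ball of radius $r$ around the cell of $b$ in $B-T$. This ball is a tree and contains the cell of no other end. Its labeled structure is the same for all tails $b$. It is also the same for all heads, and applying $\iota$ in every cell carries one case to the other. Hence there is a single function $h$, with $h(1)=0$, such that
\begin{equation}\label{eq:local}
\log\frac{Z(z)}{Z(\mathbf 1)}=\sum_bh(z_b)\pm2e^{-r}\,|\{b:z_b\ne1\}|.
\end{equation}
Let $y\le q$ be the probability under $\mu_{G_0-T}$ that the tail $b_0$ of one fixed link of $T$ is occupied. Taking $z_b=1$ for all $b\ne b_0$ in \eqref{eq:local} shows that $h(x)=\log(1-y+yx)\pm2e^{-r}$. Substituting this into \eqref{eq:local} gives the required formula.

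It remains to bound $y$ from below. By \eqref{eq:small} and vertex-transitivity, $\mu_K(\sigma_{u_1}=1)\ge c_2q$. The measure $\mu_K$ is $\mu_{K^\circ}$ reweighted by a function that is at most $1$ and has mean at least $1-kpq^2\ge1/2$. So $\mu_{K^\circ}(\sigma_{u_1}=1)\ge c_2q/2$.

Now detach the cell of $b_0$ from $G_0-T$. Restoring its $2k-1$ links reweights the measure by a function that is at most $1$. Given $\sigma_{b_0}=1$, this function has mean at least $1-2kpq^2\ge1/2$. Hence $y\ge c_2q/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gadget}]
By \eqref{eq:tanner}, $R\in\cG(d-3,1,1/8)$. For this class and the fugacity $\lam_1$, the parameter $\Lambda$ is $\Omega(\alpha^2d^2)=\Omega(C_0^2\log^6d)$. So Lemmas \ref{lem:polymer} and \ref{lem:rest} apply to $R$ once $C_0$ is large. We use the notation of Section \ref{sec:easy} for $R$ and $\lam_1$.

The graph $R$ has an automorphism that exchanges its sides, so $Z_*\coloneqq\tom(\cT_\cD)$ does not depend on $\cD$. Under $\mu_R(\,\cdot\mid\cT_\cO)$, let $x_0$ and $x_1$ be the occupation probabilities of fixed vertices of $\cO$ and of $\cE$. Lemma \ref{lem:polymer} shows that every vertex of $\cO$ is occupied with probability at most $(d-3)^{-10}\le d^{-9}$. A vertex of $\cE$ with no occupied neighbor is occupied with probability $\lam_1/(1+\lam_1)\ge0.9q$. This gives the bounds on $x_0$ and $x_1$.

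The sets in $\cT_\cD$ contribute $\Xi_\cD(z)\prod_{u\in\overline\cD}(1+\lam_1z_u)$ to the sum in the lemma, where $z_u=1$ for $u\notin U$. Here $\Xi_\cD(z)$ has the same polymers as $\Xi_\cD$. The weight of $A$ is multiplied by a factor in $[0,2+\lam_0]$ for each vertex of $U$ in $A\cup N(A)$. Since $A$ is $2$-linked, there are at most $1+|A|/r$ such vertices. For large $r$, the new weight is therefore at most $(2+\lam_0)e^{|A|/(2d^2)}\om(A)$. By Lemma \ref{lem:polymer}, condition \eqref{eq:KP} holds with $\rho=1/(4d^2)$.

All clusters affected by $z_b$ are incompatible with one singleton, namely $b$ or any fixed neighbor of $b$. Those of size less than $r$ depend only on the ball of radius $2r$ around $b$. This ball is a regular tree and contains no other vertex of $U$. So \eqref{eq:local} holds for the contribution of $\cT_\cD$, with $e^{-\rho r}$ in place of $e^{-r}$, and with one function $h$ for $b\in\cD$ and another for $b\in\overline\cD$. We identify these functions from $x_0$ and $x_1$ as before. It follows that the contribution of $\cT_\cD$ is within a factor $\exp(\pm4|U|e^{-\rho r})$ of the term indexed by $\cD$.

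Finally, let $n=|V(R)|$. By Lemma \ref{lem:rest}, the full sum differs from the sum of the two contributions by at most $2^{|U|+2}(1+\lam_1)^{n/2}e^{-n/d^3}$. Each contribution is at least $(1+\lam_1)^{n/2}(1+\lam_0)^{-|U|}$. The balls of radius $r$ around the vertices of $U$ are disjoint trees, so $n\ge2^r\max\{1,|U|\}$. For large $r$, this last error is therefore a factor $\exp(\pm e^{-r})$.
\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}

On bipartite, regular vertex expanders, the condition that $\alpha$ is well above $1/d$ does not decide the behavior of the model. In the ranges of our two theorems, it is $\Lambda$ that separates the tractable classes from the hard ones. The theorems leave a gap of order $\log^2d$ in $\Lambda$. In Lemma \ref{lem:container}, one logarithm comes from the size of the random sample, and the other from describing where its points are.

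\begin{question}
What is the order of the threshold for $\Lambda$, between $1$ and $\log^2d$?
\end{question}

Theorem \ref{thm:hard} also leaves open the case $\Delta_2=1$, expansion constants above $c_0$, and the range of $\alpha$ between the uniqueness threshold and $\log^3d/d$.

Our hard instances are poor expanders in other senses. A cell has $2m$ vertices and only $2k=O(\delta m)$ boundary edges, so the spectral results of \cite{NP} do not apply. The cells also violate the extra hypothesis under which the FPTAS of \cite{GKSW} is proved, namely that sets of size at most $d^3\log n$ expand by a factor $\sqrt d$. Theorem \ref{thm:easy} shows that this hypothesis is not needed above the threshold, but it may help below it.

\begin{question}
Let $0<\kappa<2$, and restrict $\cH(n,d,\Delta_2,\kappa)$ to the graphs satisfying this hypothesis on small sets. Is there an FPTAS for all bounded $\lam$ with $\alpha\ge\operatorname{polylog}(d)/d$?
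\end{question}

\appendix

\section{Proof of Proposition \ref{prop:JMP}}\label{sec:JMP}

Take $\beta=\infty$, $\Delta_2=2$ and $\delta=1/d$. The hypotheses of Theorem \ref{thm:hard} hold with $\lam_0=1$, and $\om(A)=\lam^{|A|}(1+\lam)^{-|N(A)|}$. Let $G_0\in\cG(d,2,1/d)$ be the graph of Section \ref{sec:construction}. Here $d^2\le m\le8d^2$ and $k\ge3000d$. Let $s$ be large in terms of $d$, and take $B$ of girth more than $s$ with $N\ge3s$.

Call a subset of the side $\cO$ of a cell \emph{spanning} if, in the graph $K^-$, it is $2$-linked and its neighborhood is the whole other side. A superset of a spanning set within that side is again spanning.

We claim that a $(q/2)$-random subset is spanning with probability at least $1/2$. Let $x,x'$ be vertices on the side $\cO$. Their second neighborhoods in $K^-$ have size at least $(d-1)(d-2)/2\ge m/24$. By Lemma \ref{lem:cell}(ii) and Chebyshev's inequality, all but $0.04m$ vertices of the other side have at least $(d-1)/48$ neighbors in a given set of this size. So some vertex has that many neighbors in each of the two second neighborhoods. If the random subset meets both of these sets of neighbors, it joins $x$ to $x'$ by steps of length at most $2$. Since $qd=\Omega(\log^3d)$, a union bound over the pairs $x,x'$ and over the vertices of the other side proves the claim.

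Fix a directed path with $s$ vertices in $B$. Consider the sets $A\subseteq\cO$ that lie in its $s$ cells, are spanning in each of them, and contain the tails of its $s-1$ links. Each such set is $2$-linked. If it contains $t(A)$ tails altogether, then
\[
sm\le|N(A)|\le sm+t(A)\le2sm.
\]
The weights $\lam^{|A|}(1+\lam)^{-sm-t(A)}$, summed over all subsets of the side $\cO$ of these cells, add up to $(1-q^2)^{sk}$. After normalization they form a product measure, in which each vertex is present with probability at least $q/(1+q)\ge q/2$. By the claim and \eqref{eq:weak}, the sets under consideration satisfy
\[
\sum_A\om(A)\ge(1-q^2)^{sk}(q/2)^s2^{-s}\ge(q/5)^s.
\]

There are $Nk^{s-1}$ directed paths, and they give disjoint families of sets. Since $qk\ge10$, the total weight is at least $2^sN/k$. The pair $(a,g)=(|[A]|,|N(A)|)$ takes at most $(2sm)^2$ values. So for one of these values,
\[
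(1+\lam)^{-g}\sum_{A\in\cA(a,g)}\lam^{|A|}\ge\frac{2^sN}{k(2sm)^2}>2mN=n,
\]
provided that $s$ is large. Finally, $g\ge sm\ge d^2$ and $a\le g\le2sm\le3n/8$. Expansion of $[A]$ gives $g\ge(1+1/d)a$, and hence $g-a\ge g/(2d)$. \qed

\end{document}
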